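# The Convergence Radius of Residual Correction with Gohberg–Semencul Compression

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the unscaled residual correction process of order $p$ for an $n\times n$ Hermitian positive definite Toeplitz matrix $M$, in exact arithmetic. Every iterate is compressed by substituting its first column into the Gohberg–Semencul formula. We ask how small the initial residual must be. A residual norm of $(24n\kappa(M))^{-1/p}$ always suffices for a Hermitian initial matrix. We prove that the exponent $1/p$ is optimal: for fixed $p$ and $\eta>0$, a homotopic step with residual norm at most $n^{-1/p+\eta}$ can diverge on matrices whose condition numbers stay bounded as $n\to\infty$. On such matrices every successful homotopy $M+tI$ whose step residuals are bounded away from 1 needs $\Omega(n^{(1-1/p-\eta)/p})$ steps, however the step sizes are chosen. For Newton's iteration started at $I$, the worst-case threshold between convergence and divergence is $\|I-M\|_2=\Theta(1/\log n)$.

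**Key Words:** residual correction, Newton's iteration, homotopic algorithms, Toeplitz matrices, delayed compression, lower bounds

**AMS Math. Subject Classification:** 65F10, 15B05

# 1 Introduction

## 1.1 Toeplitz residual correction (RC) processes

Let $\mathcal T(n,\kappa)$ be the set of $n\times n$ Hermitian positive definite Toeplitz matrices with condition number at most $\kappa$. Let $Z(\mathbf a)$ be the lower triangular Toeplitz matrix with first column $\mathbf a=(a_j)_{j=0}^{n-1}$. For real $a_0\ne0$, write

$$\mathrm{GS}(\mathbf a)=\frac1{a_0}\big(Z(\mathbf a)Z(\mathbf a)^*-Z(\mathbf y)Z(\mathbf y)^*\big),\qquad \mathbf y=(0,\bar a_{n-1},\dots,\bar a_1)^T. \tag{1.1}$$

This Hermitian matrix has first column $\mathbf a$. By the Gohberg–Semencul formula [GS72], $M^{-1}=\mathrm{GS}(M^{-1}\mathbf e_0)$ for $M\in\mathcal T(n,\kappa)$.

Given a Hermitian matrix $X_0$ and an integer $p\ge2$, the *compressed RC process of order $p$* is

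$$R_k=I-X_kM,\qquad X_{k+1}=\mathrm{GS}\Big(\sum_{j=0}^{p-1}R_k^jX_k\mathbf e_0\Big),\qquad k=0,1,\dots. \tag{1.2}$$

It *converges* if all $X_k$ are defined and tend to $M^{-1}$, and it *diverges* otherwise.

This is the unscaled Toeplitz RC process of Pan, Kunin, Rosholt and Cebecioğlu [PKRC02, Section 3], in the one-column form of their Remark 3.1. A step from a compressed iterate costs $O(pn\log n)$ flops. The case $p=2$ is Newton's iteration. Taking $p=2^j$ amounts to delaying the compression for $j$ Newton steps.

## 1.2 Homotopic processes and the main results

Without compression, any initial residual norm below 1 gives convergence. With compression, [PKRC02] obtains close initial approximations from a homotopy. One chooses

$$t_0>t_1>\dots>t_H=0,\qquad t_0\ge\|M\|_2,$$

and inverts $M+t_{h+1}I$ starting from $X_0=(M+t_hI)^{-1}$. As in the analysis in [PKRC02], we take this initial inverse to be exact. The initial residual norm of the step is

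$$\theta_h=(t_h-t_{h+1})\,\|(M+t_hI)^{-1}\|_2 .$$

We call the homotopy *successful* if process (1.2) converges at each of its $H$ steps.

The known guarantees require residuals that shrink with $n$. The tests in [PKRC02], which compress by truncating singular values, suggest that such guarantees are far too cautious. So one may ask: *on well-conditioned matrices, does the admissible residual really depend on the dimension, and how much does a delay of compression gain?*

Define the *tolerance* $\theta_p(n,\kappa)$ as the supremum of the values $\theta<1$ with the following property: (1.2) converges from $X_0=(M+\Delta I)^{-1}$ whenever $M\in\mathcal T(n,\kappa)$, $\Delta>0$ and $\Delta\|X_0\|_2\le\theta$.

**Theorem 1.1.**

*a) For all $p,n,\kappa$ we have $\theta_p(n,\kappa)\ge(24n\kappa)^{-1/p}$.*

*b) For every fixed $p\ge2$ and $\eta>0$ there is a constant $\kappa$ such that $\theta_p(n,\kappa)\le n^{-1/p+\eta}$ for all large $n$.*

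A step above the tolerance might still happen to converge, and an adaptive policy might find such steps. The next theorem limits what this can gain.

**Theorem 1.2.** *Fix $\eta>0$ and $0<\bar\theta<1$. There are constants $\kappa$ and $c>0$ such that for all large $n$ some $M\in\mathcal T(n,\kappa)$ has the following property. For every order $p$ with $2\le p\le c\ln n$, every successful homotopy with all $\theta_h\le\bar\theta$ has*

$$H\ge c\,n^{(1-1/p-\eta)/p}.$$

On these matrices, therefore, such a homotopy can have a polylogarithmic number of steps only if $p=\Omega(\log n/\log\log n)$. Our last theorem concerns Newton's iteration without homotopy.

**Theorem 1.3.** *Let $p=2$ and $X_0=I$.*

*a) There is an absolute constant $c>0$ such that (1.2) converges quadratically for every $n\ge4$ and every $n\times n$ Hermitian Toeplitz matrix $M$ with $\|I-M\|_2\le c/\ln n$.*

*b) For all large $n$, (1.2) diverges for some real symmetric Toeplitz matrix $M$ with $\|I-M\|_2\le64/\ln n$.*

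## 1.3 Related works

Compression and homotopic initialization for Toeplitz-like matrices go back to [P92]. Sufficient conditions for the convergence of compressed Newton iterations were proved in [PBRZ99] and [PRW02]. For truncation of singular values they require an initial residual of order $1/(n\kappa)$; see also [PQZ12, Section 8.3]. Another compression policy was developed in [PVWC04], and a general local theory of truncated iterations in [HKT08].

Theorem 1.1a is a routine estimate in the manner of these works. We know of no earlier proof that a dependence on $n$ is necessary, and of no earlier logarithmic threshold as in Theorem 1.3.

Our hard inputs exploit the fact that the polynomial with coefficient vector $M^{-1}\mathbf e_0$ can be large on the unit circle although $\kappa(M)$ is bounded. Growth of this kind is known from Steklov's problem for orthogonal polynomials [R79], [D16], and we claim no novelty for it. We quantify it by a determinant formula of Fedele and Gebert [FG18], which builds on Widom's work [W66]. Recurrence (3.1) is a division-free relative of Wilson's iteration for spectral factorization [W69]. Lemma 3.1b adapts the standard paraproduct argument [B81].

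## 1.4 Organization of the paper

Section 2 gives a criterion for divergence and proves Theorem 1.1a. Section 3 proves Theorem 1.3. Section 4 gives an exact formula that lets us follow one coefficient of the error through the nonlinear iteration. Section 5 constructs the hard inputs, and Section 6 analyzes one homotopic step. Section 7 proves Theorems 1.2 and 1.1b. Section 8 concludes.

# 2 Basic Estimates

We identify a vector $\mathbf v$ with the polynomial $v(z)=\sum v_jz^j$. For such functions, bars and the norm $\|\cdot\|_\infty$ refer to the circle $|z|=1$. The operator $P_+$ keeps the nonnegative powers of $z$, and $P$ keeps the powers $0,\dots,n-1$. We write $i=\sqrt{-1}$ and $\mathbf 1=(1,\dots,1)^T$.

We have $Z(\mathbf a)\mathbf v=P(av)$ and $Z(\mathbf a)^*\mathbf v=P(\bar av)$. Hence, for the polynomial $y=z^n\bar a$,

$$a_0\,\mathrm{GS}(\mathbf a)\mathbf v\equiv a\,P_+(z^{-n}yv)-y\,P_+(z^{-n}av)\pmod{z^n}. \tag{2.1}$$

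The term $\bar a_0z^n$ of $y$, which is absent from (1.1), contributes nothing here.

Write $\|\mathbf v\|_M^2=\mathbf v^*M\mathbf v$ and

$$\mathbf x=M^{-1}\mathbf e_0,\qquad \mathbf x_k=X_k\mathbf e_0,\qquad \mathbf w_k=\mathbf x-\mathbf x_k,\qquad \rho_k=\|\mathbf w_k\|_M/\|\mathbf x\|_M .$$

Compression preserves the first column, so

$$\mathbf w_k=R_k\mathbf x,\qquad \mathbf w_{k+1}=R_k^p\mathbf x=R_k^{p-1}\mathbf w_k. \tag{2.2}$$

## 2.1 A criterion for divergence

A large norm $\|R_k\|$ does not by itself prove divergence, because compression may reduce it. A large error in the first column, however, is never repaired.

**Proposition 2.1.** *We have $\rho_{k+1}\ge\rho_k^p$. In particular, (1.2) diverges if $\rho_k>1$ for some $k$.*

**Proof.** Since $X_k$ is Hermitian, $R_k$ is self-adjoint in the inner product defined by $M$. Let $\sigma$ be its spectral probability measure at the vector $\mathbf x/\|\mathbf x\|_M$. By (2.2) and Jensen's inequality,

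$$\rho_{k+1}^2=\int\lambda^{2p}\,d\sigma\ge\Big(\int\lambda^2\,d\sigma\Big)^p=\rho_k^{2p}.\qquad\square$$

## 2.2 A sufficient condition for convergence

**Proposition 2.2.** *Let $M\in\mathcal T(n,\kappa)$, $k\ge1$ and $\rho_k\le1/2$. Then $X_k$ is defined, $\|R_k\|_M\le12n\kappa\rho_k$, and*

$$12n\kappa\rho_{k+1}\le(12n\kappa\rho_k)^p. \tag{2.3}$$

**Proof.** Let $\lambda=\lambda_{\min}(M)$, $\xi=\mathbf e_0^T\mathbf x=\|\mathbf x\|_M^2$ and $\xi_k=\mathbf e_0^T\mathbf x_k$. Then

$$|\xi-\xi_k|=|\mathbf x^*M\mathbf w_k|\le\rho_k\xi,\qquad \|\mathbf x\|_2^2\le\xi/\lambda,\qquad \|\mathbf w_k\|_2^2\le\rho_k^2\xi/\lambda .$$

In particular, $\xi_k\ge\xi/2$. Since $\|Z(\mathbf v)\|_2\le\sqrt n\|\mathbf v\|_2$, formula (1.1) gives

$$\|\xi_kX_k-\xi M^{-1}\|_2\le2n\rho_k(2+\rho_k)\xi/\lambda\le5n\rho_k\xi/\lambda .$$

Thus $\|X_k-M^{-1}\|_2\le2(5n+1)\rho_k/\lambda\le12n\rho_k/\lambda$. This bounds $\|R_k\|_M=\|M^{1/2}(M^{-1}-X_k)M^{1/2}\|_2$ as claimed, and (2.2) gives (2.3). $\square$

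For any Hermitian $X_0$, the norm $\|R_0\|_M$ is the spectral radius of $R_0$. Hence $\rho_1\le\|R_0\|_2^p$. By Proposition 2.2 the process converges if $\|R_0\|_2\le\theta=(24n\kappa)^{-1/p}$. This proves Theorem 1.1a.

Using this $\theta$ at every homotopic step, with $t_0=\|M\|_2/\theta$, gives a successful homotopy with

$$H\le\lceil\theta^{-1}\ln(1+\kappa/\theta)\rceil . \tag{2.4}$$

For bounded $\kappa$ this is $O(n^{1/p}\log n)$, and it is $O(1)$ when $p\ge\ln n$.

# 3 Newton's Iteration Started at the Identity

## 3.1 Convergence

We construct a norm in which compression is Lipschitz uniformly in $n$. Let $L=\lfloor\log_2n\rfloor$, and let $d(j)$ be the distance from $j$ to $n\mathbb Z$. Let $V_{-1}$ be the indicator function of $n\mathbb Z$, let $V_{L-1}=1$, and put

$$V_b(j)=\min\{1,\max\{0,\,2-2^{-b}d(j)\}\},\qquad 0\le b\le L-2 .$$

For $0\le b<L$, the function $q_b=V_b-V_{b-1}$ vanishes unless $2^{b-1}<d(j)<2^{b+1}$. Let $Q_b^\pm$ multiply the coefficient of $z^j$ by $q_b(j)$ if $0<\pm j<n$, and by 0 otherwise. For a Laurent polynomial $f$ with powers in $(-n,n)$ and constant term $\hat f(0)$, define

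$$\|f\|_*=|\hat f(0)|+L\max_{b,\pm}\|Q_b^\pm f\|_\infty .$$

**Lemma 3.1.**

*a) If $A=(\varphi_{j-l})$ is an $n\times n$ Toeplitz matrix and $\varphi=\sum_{|j|<n}\varphi_jz^j$, then $\|\varphi\|_*\le(1+3L)\|A\|_2$.*

*b) If $f$ and $g$ have powers in $(-n,n)$, then $\|P(fg)\|_*\le200\|f\|_*\|g\|_*$.*

**Proof.** For two integer intervals $E,E'$, call the function

$$j\mapsto\#\{(l,l')\in E\times E':\ l-l'=j\}\big/\sqrt{|E||E'|}$$

a *window*. As a coefficient multiplier, a window has norm at most 1 for $\|\cdot\|_\infty$, because its convolution kernel is a product of two functions of unit $L^2$ norm.

On $(0,n)$, each $q_b$ is a combination of windows supported in $(0,n)$, with total weight at most 3:

- $q_0$ is a sum of two one-point windows.
- For $1\le b\le L-2$ and $r=2^{b-1}$, take triangles of height 1 and half-width $r$. Those centered at $2r$ and $n-2r$ have weight 1, and those centered at $3r$ and $n-3r$ have weight $1/2$.
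- For $r=2^{L-2}$, the function $q_{L-1}$ is a window with $|E|=r$ and $|E'|=n-3r$, multiplied by $\sqrt{(n-3r)/r}<3$.

By symmetry the same holds on $(-n,0)$. So each $Q_b^\pm$ has norm at most 3.

a) If a window is supported in $(0,n)$ or in $(-n,0)$, a common translation places $E$ and $E'$ in $[0,n-1]$. Applying the window to $\varphi$ and evaluating at $z$ then gives $\mathbf u^TA\mathbf v$ for two unit vectors. Hence $\|Q_b^\pm\varphi\|_\infty\le3\|A\|_2$. Also $|\varphi_0|\le\|A\|_2$.

b) Let $\|f\|_*=\|g\|_*=1$. Write $f=\sum_{b\ge-1}f_b$, where $f_{-1}=\hat f(0)$ and $f_b=(Q_b^++Q_b^-)f$, and split $g$ likewise. Then $\|f_b\|_\infty\le2/L$ for $b\ge0$, and $\sum_b\|f_b\|_\infty\le2$.

By the triangle inequality for $d$, the term $Q_b^+(f_{b'}g_{b''})$ vanishes except in two cases:

1. $b',b''\ge0$ and $|b'-b''|\le2$;
2. one of $b',b''$ is nonnegative and within 2 of $b$.

Therefore

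$$\|Q_b^+(fg)\|_\infty\le3\Big(5L\cdot\frac4{L^2}+10\cdot\frac2L\cdot2\Big)=\frac{180}L .$$

The constant term of $fg$ has modulus at most 4. $\square$

**Proof of Theorem 1.3a.** Give matrices the operator norm induced by $\|\cdot\|_*$. By Lemma 3.1,

$$\tau:=\|I-M\|_*\le200(1+3L)\|I-M\|_2,$$

which is as small as we please when $c$ is small. For $\tau\le1/8$, the Neumann series gives $\|\mathbf w_0\|_*=\|\mathbf x-\mathbf e_0\|_*\le2\tau\le1/4$.

Since $q_b(j)=q_b(-j)=q_b(n-j)$, the four triangular factors in (1.1) have norms at most $200\|\mathbf a\|_*$. If $\|\mathbf a-\mathbf x\|_*\le1/4$ and $a_0$ is real, then $a_0\ge1/2$ and $\|\mathbf a\|_*\le3/2$. Consequently

$$\|\mathrm{GS}(\mathbf a)-\mathrm{GS}(\mathbf x)\|_*\le C\|\mathbf a-\mathbf x\|_*$$

with an absolute constant $C$.

Now $X_0=\mathrm{GS}(\mathbf e_0)$, and (2.2) reads $\mathbf w_{k+1}=(\mathrm{GS}(\mathbf x)-\mathrm{GS}(\mathbf x_k))M\mathbf w_k$. Hence $\|\mathbf w_{k+1}\|_*\le2C\|\mathbf w_k\|_*^2$. Quadratic convergence follows once $4C\tau\le1/2$. $\square$

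## 3.2 Divergence

**Proof of Theorem 1.3b.** Let $m=\lceil\sqrt n\rceil$, and let $M$ be the Toeplitz matrix with symbol

$$f(e^{i\phi})=1+\frac{32}{\ln n}\sum_{j=1}^m\frac{\sin(j\pi/2)\cos j\phi}{j}.$$

The partial sums of $\sum j^{-1}\sin j\phi$ are bounded by 2 in modulus. So $\|I-M\|_2\le\|1-f\|_\infty\le64/\ln n$, and $f>0$ for large $n$.

Suppose that the process converges. Put $\xi_k=\mathbf e_0^T\mathbf x_k$ and $g_k=f|x_k|^2/\xi_k$. By Proposition 2.1 we have $\rho_k\le1$, which means $\mathbf x_k^*M\mathbf x_k\le2\xi_k$. Thus $\xi_k>0$, $g_k\ge0$, and $0<\hat g_k(0)\le2$.

Assume $2\deg x_k+m<n$. Then $M\mathbf x_k=P_+(fx_k)$, and the second term of (2.1) vanishes for $\mathbf a=\mathbf x_k$, $\mathbf v=M\mathbf x_k$. So $X_kM\mathbf x_k=x_kP_+g_k$, and

$$x_{k+1}=x_k(2-P_+g_k),\qquad g_{k+1}=g_k\,\frac{|2-P_+g_k|^2}{2-\hat g_k(0)}. \tag{3.1}$$

In particular $\deg x_k\le(2^k-1)m$. For large $n$, (3.1) is therefore valid for all $k\le\ell=\lceil\log_2\ln n\rceil+1$.

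Evaluate at $z=i$. We have $g_0(i)=\hat g_0(0)=1$ and

$$(P_+g_0)(i)=1+\frac{16i}{\ln n}\sum_{j\le m,\ j\text{ odd}}\frac1j .$$

The imaginary part is at least 4, so $g_1(i)\ge17$. Since $\operatorname{Re}P_+g_k\ge g_k/2$, (3.1) gives

$$g_{k+1}\ge g_k(g_k/2-2)^2/2\ge g_k^2/2$$

at every point where $g_k\ge12$. Hence $g_\ell(i)\ge2\cdot8^{2^{\ell-1}}\ge2n^2$.

But $g_\ell$ is a nonnegative trigonometric polynomial of degree less than $n$ with mean at most 2. So $g_\ell\le4n$, a contradiction. $\square$

# 4 Vectors with Polynomial Coordinates

Say that $\mathbf v$ has *type $(d,\alpha)$ with margin $m$* if, for $m\le j\le n-m$, the coordinate $v_j$ is a polynomial in $j$ of the form $\alpha j^d+(\text{lower terms})$. We allow $\alpha=0$. The other coordinates are arbitrary.

The next lemma shows that a compressed matrix acts on the leading coefficient by an exact formula. The arbitrary coordinates enter only through the sum $a(1)$.

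**Lemma 4.1.** *Let $\mathbf a$ and $\mathbf v$ have types $(d,\alpha)$ and $(d',\beta)$ with margin $m$, where $1\le m\le n/4$. Then $a_0\,\mathrm{GS}(\mathbf a)\mathbf v$ has type*

$$\Big(d+d'+1,\ \ \frac{d!\,d'!}{(d+d'+1)!}\big(\alpha\,\overline{a(1)}-(-1)^d\,\bar\alpha\,a(1)\big)\beta\Big)$$

*with margin $2m$.*

**Proof.** We use power series that represent rational functions with no finite pole except $z=1$. The coefficients of such a series are polynomial in $j$ for $j\ge N$ exactly when its degree at infinity is less than $N$. A leading term $\alpha j^d$ corresponds to a leading polar term $\alpha\,d!\,(1-z)^{-d-1}$.

The polynomial $y=z^n\bar a$ has type $(d,(-1)^d\bar\alpha)$, and $y(1)=\overline{a(1)}$. For $f\in\{a,y,v\}$, let $f^\circ$ be the series obtained by continuing the polynomial law of the coefficients of $f$ to all $j>n-m$. Put $\tilde f=f^\circ-f$. Then:

- $\deg f^\circ<m$ and $\deg\tilde f\le n$;
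- $z^{n-m+1}$ divides $\tilde f$;
- $\tilde f$ and $f^\circ$ have the same polar part at 1.

For $f\in\{a,y\}$ put $u_f=P_+(z^{-n}fv)$, which is a polynomial, and

$$U_f=u_f-z^{-n}\tilde f\tilde v=P_+\big(z^{-n}(f^\circ v^\circ-f^\circ\tilde v-\tilde fv^\circ)\big).$$

The first expression shows that $U_f\equiv u_f\pmod{z^{n-2m+1}}$. The second shows that $\deg U_f<m$.

By (2.1), the coordinates of $a_0\mathrm{GS}(\mathbf a)\mathbf v$ with $j\le n-2m$ are therefore the coefficients of

$$a^\circ U_y-y^\circ U_a=a^\circ u_y-y^\circ u_a+z^{-n}\tilde v\,(y\tilde a-a\tilde y).$$

Here we used $y^\circ\tilde a-a^\circ\tilde y=y\tilde a-a\tilde y$. The left side has degree less than $2m$, so these coordinates are polynomial for $j\ge2m$.

On the right, the first two terms have poles of order at most $d+1$. The last term has the leading polar term

$$d!\,d'!\,\big(\alpha\overline{a(1)}-(-1)^d\bar\alpha a(1)\big)\beta\,(1-z)^{-d-d'-2}.\qquad\square$$

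**Lemma 4.2.** *If $\mathbf v$ has type $(d,\alpha)$ with margin at most $n/4$, and $q=\lfloor n/(2d+2)\rfloor$, then*

$$\|\mathbf v\|_2\ge d!\,|\alpha|\sqrt q\,(q/2)^d .$$

**Proof.** The polynomial range contains $q$ disjoint arithmetic progressions with step $q$ and length $d+1$. On each of them the $d$-th finite difference of $\mathbf v$ equals $d!\,\alpha q^d$. Its modulus is at most $2^d$ times the 2-norm of $\mathbf v$ on that progression. Sum the squares of these inequalities. $\square$

# 5 A Well-Conditioned Hard Input

## 5.1 The matrix

Fix $0<\varepsilon<1/4$ and $0<\bar\theta<1$. Choose $s^+\in(\pi,4]$ so close to $\pi$ that

$$(1-\varepsilon)\pi^{-1}\arcsin(\pi/s^+)>1/2-\varepsilon. \tag{5.1}$$

Put

$$\delta=(1-\bar\theta)(s^+-\pi)/13,\qquad s^-=\pi+8\delta,\qquad m=\lfloor n^{1-\varepsilon}\rfloor .$$

From now on $n$ is large. The letters $c$ and $C$ denote positive constants that depend only on $\varepsilon,\bar\theta,s^+$ and may change from line to line.

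Let $\gamma_j=1/(j+1)$ for $0\le j<m$, and $\gamma_j=0$ for $j\ge m$. Define

$$K=(\gamma_{j+l})_{j,l=0}^{m-1},\qquad W=(\gamma_{n-1-|j-l|})_{j,l=0}^{n-1},$$

$$T(s)=sI-W+\frac\delta n\mathbf 1\mathbf 1^T+i\delta(\mathbf e_0\mathbf e_{n-1}^T-\mathbf e_{n-1}\mathbf e_0^T). \tag{5.2}$$

For real $s$ this is a Hermitian Toeplitz matrix. Our hard input is $T(s^-)$, and its homotopy runs through the matrices $T(s)$ with $s\ge s^-$.

Each perturbation of $sI$ in (5.2) has its own role. The term $W$ makes the sum of the first column of $T(s)^{-1}$ large. The imaginary term makes the phase of this sum vary with $s$. The rank-one term passes the sum on to the middle coordinates, where Lemma 4.1 applies.

The matrix $W$ vanishes outside two $m\times m$ corner blocks. On vectors symmetric under reversal it acts on the first $m$ coordinates as $K$, and on antisymmetric vectors as $-K$. Hilbert's inequality with its sharp constant gives $\|W\|_2=\|K\|_2\le\pi$ and $\|K\|_2\to\pi$. Hence

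$$s-\pi-\delta\le\lambda_{\min}(T(s))\le s-\pi+3\delta. \tag{5.3}$$

Also $\lambda_{\max}(T(s^-))\le2\pi+10\delta\le7$. Thus $T(s^-)\in\mathcal T(n,1/\delta)$.

The middle rows of $T(s)$ are very simple:

$$(T(s)\mathbf v)_j=sv_j+(\delta/n)\,v(1),\qquad m\le j<n-m. \tag{5.4}$$

## 5.2 The sum of the first column of the inverse

Let $F(s)=\mathbf 1^TT(s)^{-1}\mathbf e_0$ and $\nu(s)=\mathbf e_0^T(sI+K)^{-1}\mathbf e_0$.

We use the following result of [FG18]. If $\mathcal H_N=(1/(j+l+1))_{j,l=0}^{N-1}$ and $|\beta|<1$ is fixed, then as $N\to\infty$

$$\ln\det\Big(I-\frac\beta\pi\mathcal H_N\Big)=-\frac{\ln N}{2\pi^2}\big(\pi\arcsin\beta+\arcsin^2\beta+o(1)\big). \tag{5.5}$$

**Lemma 5.1.** *We have $F(s)=(1+i\delta\nu(s))\,G(s)$, where $G$ has the following properties.*

*a) For $\operatorname{Re}s\ge\pi+4\delta$, the function $\ln G(s)$ is analytic, real for real $s$, and at most $C\ln n$ in modulus.*

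*b) For $s^-\le s\le s^+$ we have $-(\ln G)'(s)\ge c\ln n$ and $n^{1/2-\varepsilon}\le G(s)\le C\sqrt n$.*

**Proof.** *The factorization.* Let $T_0$ be the matrix (5.2) without its last term. It commutes with reversal. Put

$$\mathbf e_\pm=\mathbf e_0\pm\mathbf e_{n-1},\qquad \mathbf a=T(s)^{-1}\mathbf e_0,\qquad a_\pm=\mathbf e_\pm^T\mathbf a .$$

Then

$$T_0\mathbf a=\tfrac12(1+i\delta a_-)\mathbf e_++\tfrac12(1-i\delta a_+)\mathbf e_- .$$

Let $\mu=\frac12\mathbf e_+^TT_0^{-1}\mathbf e_+$, and note that $\frac12\mathbf e_-^TT_0^{-1}\mathbf e_-=\nu$. We obtain $a_+=(1+i\delta a_-)\mu$ and $a_-=(1-i\delta a_+)\nu$. Therefore

$$1+i\delta a_-=\frac{1+i\delta\nu}{1-\delta^2\mu\nu}.$$

Antisymmetric vectors have coordinate sum zero, so $F=\frac12(1+i\delta a_-)\mathbf 1^TT_0^{-1}\mathbf e_+$. The Sherman–Morrison formula now gives the factorization, with

$$G=\frac{u}{(1+\delta\chi)(1-\delta^2\mu\nu)},\qquad u=\mathbf 1^T(sI-K)^{-1}\mathbf e_0,\qquad \chi=\tfrac1n\mathbf 1^T(sI-W)^{-1}\mathbf 1 .$$

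For $\operatorname{Re}s\ge\pi+4\delta$, each of $|\chi|,|\mu|,|\nu|$ is at most $1/(4\delta)$. So the logarithm of the denominator is bounded there. By Cauchy's estimate its derivative is bounded on $[s^-,s^+]$. It remains to study $u$.

*A determinant formula.* Let $K_1=(\gamma_{j+l+1})_{j,l=0}^{m-2}$. By Cramer's rule, $u\det(sI-K)$ is the determinant of $sI-K$ with its first row replaced by $\mathbf 1^T$.

Subtract from each column but the first the original preceding column. The first row becomes $\mathbf e_0^T$. The complementary block becomes $(I-U)(sI+K_1)$, where $U$ has ones on the superdiagonal and zeros elsewhere. Thus $u=\det(sI+K_1)/\det(sI-K)$, that is,

$$\ln(su(s))=\sum_{l\ge1}\tau_ls^{-l},\qquad \tau_l=\frac{\operatorname{tr}K^l-(-1)^l\operatorname{tr}K_1^l}{l}. \tag{5.6}$$

Entrywise comparison gives $0\le\operatorname{tr}K_1^l\le\operatorname{tr}K^l$, so $\tau_l\ge0$. Moreover, $\tau_1=\|K\|_F^2=\sum_{j=1}^m1/j$. Hence $\tau_1\ge\ln m$ and $\tau_l\le C\pi^l\ln n$. This proves a) and the bound on the derivative.

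*The size of $G$.* The upper bound follows from $G\le|F|\le\sqrt n/(7\delta)$.

For the lower bound, note that $K_1$ dominates entrywise the matrix $K$ with row and column 0 deleted. Discarding the closed walks that visit 0, we get

$$\operatorname{tr}K_1^l\ge\operatorname{tr}K^l-l(K^l)_{00}\ge\operatorname{tr}K^l-l\pi^l .$$

Also $\operatorname{tr}K^l\ge\operatorname{tr}\mathcal H_N^l$ for $N=\lfloor m/2\rfloor$. Keeping only the odd terms of (5.6) gives

$$\ln(su(s))\ge\ln\det(I+\mathcal H_N/s)-\ln\det(I-\mathcal H_N/s)-C .$$

At $s=s^+$, the right side is $(\pi^{-1}\arcsin(\pi/s^+)+o(1))\ln N$ by (5.5). The series (5.6) decreases in $s$, so (5.1) completes the proof. $\square$

## 5.3 The phase of the Taylor polynomials

Fix $s\in[s^-,s^+]$, and write

$$F(s-t)=\sum_{j\ge0}F_jt^j,\qquad S(t)=\sum_{j<p}F_jt^j .$$

**Lemma 5.2.** *For $2\le p\le c\ln n$ and $0<\Delta<s$,*

$$|S(s)|\ge G(s),\qquad \operatorname{Im}\big(S(s)\overline{S(\Delta)}\big)\ge c\,(s-\Delta)\,G(s)^2. \tag{5.7}$$

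*For fixed $p$ we also have $|S(s)|=O(G(s)\ln^{p-1}n)$.*

**Proof.** Write

$$G(s-t)=\sum_{j\ge0}g_jt^j=g_0\exp\sum_{l\ge1}b_lt^l .$$

By Lemma 5.1 and Cauchy's estimates on $|t|\le4\delta$, we have $c\ln n\le b_1\le C\ln n$ and $|lb_l|\le b_1B^{l-1}$ for a constant $B$.

Put $r_j=g_{j-1}/g_j$ for $j\ge1$, and $r_j=0$ for $j\le0$. We claim that

$$g_j>0,\qquad 0<r_j-r_{j-1}\le2/b_1\qquad\text{for }1\le j\le b_1/(40B). \tag{5.8}$$

Differentiating the exponential gives $jg_j=b_1g_{j-1}D_j$, where

$$D_j=1+\sum_{l\ge2}\frac{lb_l}{b_1}\,r_{j-1}r_{j-2}\cdots r_{j-l+1}.$$

Since $D_1=1$, the claim holds for $j=1$. Assume it for all smaller indices. Then the ratios occurring in $D_j$ and $D_{j-1}$ are at most $1/(20B)$. So both numbers are within $1/19$ of 1, and

$$|D_j-D_{j-1}|\le\frac{2B}{b_1}\sum_{l\ge2}(l-1)20^{2-l}\le\frac{3B}{b_1}.$$

Thus $g_j>0$, and

$$b_1(r_j-r_{j-1})=\frac1{D_j}+(j-1)\frac{D_{j-1}-D_j}{D_jD_{j-1}}\in(0.8,\,1.2).$$

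This proves (5.8).

The Taylor coefficients $\nu_l=\mathbf e_0^T(sI+K)^{-l-1}\mathbf e_0$ of $\nu(s-t)$ are positive, and $\nu_1\ge(s+\pi)^{-2}$. We have

$$F_j=g_j(1+i\delta\psi_j),\qquad \psi_j=\nu_0+\sum_{l\ge1}\nu_l\,r_jr_{j-1}\cdots r_{j-l+1}.$$

By (5.8), $\psi_j$ increases with $j$ for $j<p$. Consequently all terms of

$$\operatorname{Im}\big(S(s)\overline{S(\Delta)}\big)=\delta\sum_{j<l<p}g_jg_l(\psi_l-\psi_j)(s^l\Delta^j-s^j\Delta^l)$$

are nonnegative. The term with $j=0$ and $l=1$ equals $\delta\nu_1g_0^2(s-\Delta)$. Also $\operatorname{Re}S(s)\ge g_0$. This proves (5.7).

The last assertion follows from $g_j\le Cg_{j-1}\ln n$ and from $\psi_j=O(1)$ for fixed $j$. $\square$

# 6 A Single Homotopic Step

Let $s^-\le s-\Delta<s\le s^+$. Apply process (1.2) to $M=T(s-\Delta)$ with $X_0=T(s)^{-1}$. Abbreviate $G=G(s)$ and $\zeta=(\Delta/s)^p$.

**Proposition 6.1.** *For $2\le p\le c\ln n$, the error $\mathbf w_2$ has type $(p-1,\alpha_2)$ with margin $2^pm\le n/4$. The number $\alpha_2$ is a real multiple of $i^{p-1}S(s)$, and*

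$$(p-1)!\,|\alpha_2|\,n^pG\ge(c\,\zeta G^2)^p. \tag{6.1}$$

**Proof.** Put $\mathbf a^{(j)}=X_0^{j+1}\mathbf e_0$ for $j\ge-1$. For $j\ge0$ its coordinate sum is $F_j$. Since $R_0=\Delta X_0$,

$$\mathbf x_1=\sum_{j=0}^{p-1}\Delta^j\mathbf a^{(j)},\qquad x_1(1)=S(\Delta),\qquad \mathbf r:=M\mathbf w_1=\mathbf e_0-M\mathbf x_1=\Delta^p\mathbf a^{(p-1)} .$$

By (5.4), these vectors and $\mathbf x$ are constant on the middle range $m\le j<n-m$.

Let $\beta_j$ be the middle value of $\mathbf a^{(j)}$. Then $\beta_{-1}=0$ and $s\beta_j+(\delta/n)F_j=\beta_{j-1}$. Solving this recurrence shows that the middle value of $\mathbf r$ is

$$\beta=\Delta^p\beta_{p-1}=-(\delta/n)\,\zeta\,S(s).$$

By (5.7), $|\beta|\ge\delta\zeta G/n$.

The middle value $\alpha$ of $\mathbf x_1$ satisfies $(s-\Delta)\alpha+(\delta/n)S(\Delta)=-\beta$. Therefore (5.7) gives

$$\operatorname{Im}\big(\alpha\,\overline{x_1(1)}\big)=\frac{\delta\zeta}{n(s-\Delta)}\operatorname{Im}\big(S(s)\overline{S(\Delta)}\big)\ge\frac{c\,\zeta G^2}n .$$

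The number $\xi_1=\mathbf e_0^T\mathbf x_1$ is a partial sum of a positive series with sum $\mathbf e_0^TM^{-1}\mathbf e_0$. So $0<\xi_1\le1/(7\delta)$. Hence the purely imaginary number

$$\omega=2i\operatorname{Im}\big(\alpha\,\overline{x_1(1)}\big)/\xi_1$$

satisfies $|\omega|\ge c\zeta G^2/n$.

By Lemma 4.1, $R_1\mathbf w_1=\mathbf w_1-X_1\mathbf r$ has type $(1,-\omega\beta)$. By (5.4), $M$ multiplies a leading coefficient of degree $d\ge1$ by $s-\Delta$. So each further application of $R_1$ raises the degree from $d$ to $d+1$ and multiplies the leading coefficient by $-\omega(s-\Delta)/(d+1)$. By (2.2),

$$\alpha_2=(-\omega)^{p-1}(s-\Delta)^{p-2}\beta/(p-1)! .$$

Since $s-\Delta>1$, this gives (6.1). The margin starts at $m+1$ and doubles $p-1$ times. Finally, $2^pm\le n/4$ if the constant in $p\le c\ln n$ is small enough. $\square$

# 7 The Number of Homotopic Steps and the Tolerance

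## 7.1 Arbitrary step sizes

**Proof of Theorem 1.2.** We may assume $\eta<1/2$. Take $\varepsilon=\eta/2$ and the input $T(s^-)$.

Consider a step as in Section 6. By (5.3), $\rho_2\ge7\delta\|\mathbf w_2\|_2$. Proposition 6.1 and Lemmas 4.2 and 5.1 give

$$\rho_2\ge\frac{(c\,\zeta G^2/p)^p}{G\sqrt n}\ge\big(c\,\zeta\,n^{1-1/p-\eta}/p\big)^p .$$

If the step converges, then $\rho_2\le1$ by Proposition 2.1. Since $p^{1/p}$ is bounded, every convergent step that starts at some $s\le s^+$ has

$$\Delta\le C\,n^{-(1-1/p-\eta)/p}. \tag{7.1}$$

It remains to show that the homotopy cannot jump over this range. It starts at $s^-+t_0\ge2\pi>s^+$. Let $h$ be the first index with $s^-+t_h\le s^+$. The bound $\theta_{h-1}\le\bar\theta$ and (5.3) give

$$\lambda_{\min}(T(s^-+t_h))\ge(1-\bar\theta)(s^+-\pi-\delta)\ge12\delta .$$

On the other hand, $\lambda_{\min}(T(s^-))\le11\delta$. Thus $t_h\ge\delta$. All the remaining steps obey (7.1), so there are at least $(\delta/C)\,n^{(1-1/p-\eta)/p}$ of them. $\square$

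## 7.2 The sharp exponent

To reach the exponent $1/p$, we take a smaller step and follow the leading coefficient through more iterations.

**Proof of Theorem 1.1b.** Fix an integer $\ell\ge2$ with $p^{-\ell}\le\eta$. Constants may now depend on $p$ and $\ell$ as well. In Sections 5 and 6 take

$$\varepsilon=p^{-\ell}/10,\qquad \bar\theta=1/2,\qquad \Delta^p=n^{-1+\frac23p^{1-\ell}},\qquad s=s^-+\Delta .$$

Then $M=T(s^-)$. For large $n$, the initial residual norm is at most $\Delta/(7\delta)\le n^{-1/p+\eta}$. We show that the process diverges.

*The first $\ell$ errors are small.* We have $\rho_1=O(\Delta^p)$. So (2.3) gives $\rho_k=O(n^{-1/3})$ for $1\le k\le\ell$. For these $k$ it follows that

$$0<\xi_k:=\mathbf e_0^T\mathbf x_k\le C,\qquad |x_k(1)-x_1(1)|=O(n^{1/6}).$$

Recall that $x_1(1)=S(\Delta)$ and $G\ge n^{1/2-\varepsilon}$. Lemma 5.2 therefore yields

$$\frac{\big|\operatorname{Im}\big(S(s)\overline{x_k(1)}\big)\big|}{|S(s)|}\ge\frac{c\,G}{\ln^{p-1}n},\qquad 1\le k\le\ell. \tag{7.2}$$

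*Their leading coefficients grow.* Put $d_k=p^{k-1}-1$. We show by induction that, for $2\le k\le\ell+1$, the vector $\mathbf w_k$ has type $(d_k,\alpha_k)$ with margin $O(m)$, where $\alpha_k$ is a real multiple of $i^{d_k}S(s)$. Proposition 6.1 is the case $k=2$.

Let $2\le k\le\ell$, and write $\alpha_k=\sigma\,i^{d_k}S(s)$ with $\sigma$ real. Since $d_k\ge1$ and $\mathbf x$ is constant on the middle range, $\mathbf x_k$ has type $(d_k,-\alpha_k)$. Put

$$\Omega_k=\alpha_k\overline{x_k(1)}-(-1)^{d_k}\bar\alpha_kx_k(1)=2\sigma\,i^{d_k+1}\operatorname{Im}\big(S(s)\overline{x_k(1)}\big).$$

By Lemma 4.1 and (5.4), applying $R_k$ to a vector of positive degree raises the degree by $d_k+1$. It multiplies the leading coefficient by $(s-\Delta)\Omega_k/\xi_k$ and by a positive number that depends only on the degrees.

Applying $R_k$ to $\mathbf w_k$ a total of $p-1$ times gives the degree $d_{k+1}$ and the required phase. This completes the induction. By (7.2), it also shows that the numbers $A_k=|\alpha_k|\,n^{d_k+1}G$ satisfy

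$$A_{k+1}\ge n^{-o(1)}A_k^p,\qquad 2\le k\le\ell .$$

*The next error is large.* By (6.1), $A_2\ge c(\zeta G^2)^p$. Hence

$$A_{\ell+1}\ge n^{-o(1)}(\zeta G^2)^{p^\ell}\ge n^{2p/3-1/5-o(1)}\ge n^{17/15-o(1)} .$$

Lemma 4.2 and the bound $G\le C\sqrt n$ now give

$$\rho_{\ell+1}\ge\frac{c\,A_{\ell+1}}{G\sqrt n}\ge n^{2/15-o(1)}>1 .$$

The process diverges by Proposition 2.1. $\square$

# 8 Conclusion

For process (1.2), the dependence of the convergence guarantees on the dimension is real, even on well-conditioned positive definite matrices. As the fixed bound on the condition number grows, the exponent of $n$ in the tolerance tends to $-1/p$.

For Newton's iteration, the worst-case number of homotopic steps under the assumptions of Theorem 1.2 lies between $n^{1/4-\eta}$ and $O(n^{1/2}\log n)$. By (2.4), delaying each compression for about $\log_2\ln n$ Newton steps reduces this number to a constant. Closing the gap between the exponents $(1-1/p)/p$ and $1/p$ for arbitrary step sizes remains open.

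The results are asymptotic, and we have not optimized their constants. The lower bounds use the fact that (1.2) is unscaled, Hermitian, and preserves the first column. They do not cover scaled processes, the two-vector formulae (3.4) and (3.6) of [PKRC02], or compression by truncation of singular values.
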